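# Adaptive Fastest-k SGD Can Stall at the Birthday Bound: A Sharp Step Size Threshold and a Corrected Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master runs stochastic gradient descent (SGD) on $n$ workers and avoids stragglers by waiting only for the fastest $k$. The adaptive algorithm of Kas Hanna et al. raises $k$ when negative inner products of consecutive gradient estimates outnumber the positive ones. We ask where $k$ ends up. For high-dimensional models, we show that the answer is decided by a birthday problem on the sets of responding workers. Let $\eta$ be the step size and $h$ the mean curvature along the noise. When the workers' gradients at the optimum are nearly orthogonal, there is a sharp threshold at $\eta h\sqrt n=2(1-\ln 2)/\sqrt{\ln 2}\approx0.737$. Above it, $k$ reaches $n$ and the error vanishes. Below it, $k$ stops forever at about $\sqrt{n\ln 2}$ and an error floor remains. We also characterize the threshold when the dimension is proportional to $n$. Finally, we give a one-line correction that needs no extra communication, removes the stall, and detects when the squared gradient norm is twice its stationary level.

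## I. Introduction

Consider a master that has split a data set evenly among $n$ workers. It wants the minimizer $w^\star\in\mathbb R^d$ of $F=\frac1n\sum_iF_i$, where $F_i$ is the loss on the data of worker $i$. For a set $R$ of workers, write $F_R=\frac1{|R|}\sum_{i\in R}F_i$. In *fastest-$k$ SGD*, the master collects the gradients of the set $R_j$ of the first $k$ workers to respond in iteration $j$, and sets
$$g_j=\nabla F_{R_j}(w_j),\qquad w_{j+1}=w_j-\eta g_j. \tag{1}$$

A small $k$ gives short iterations and a high error floor, while $k=n$ has no floor. Kas Hanna et al. [1] showed that $k$ should grow during the run. Their practical algorithm keeps a counter that goes up by one when $\langle g_j,g_{j+1}\rangle<0$ and down by one otherwise. It raises $k$ when the counter passes a threshold. The rule is offered as a heuristic. We ask a basic question about it: *what is the final value $K$ of $k$?*

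The answer rests on a particular feature of this setting. Each worker keeps the same data throughout, so the noise in $g_j$ is determined by who responded. At the optimum the workers' gradients sum to zero, and in high dimension they are otherwise almost orthogonal. Two disjoint sets of responders then give a negative inner product. One common worker makes it positive, as long as $k^2<n$.

Two random $k$-sets are disjoint with probability about $e^{-k^2/n}$, which drops below $1/2$ at $k\approx\sqrt{n\ln2}$. This effect has relative size $n^{-1/2}$. The signal that the counter is meant to detect has relative size $\eta$. We determine which of the two prevails.

### A. Related work

*1) Distributed SGD:* Fixed $k$ was studied in [2], [3]. The authors of [1] derived switching times that optimize an error bound but depend on unknown parameters, and proposed the counter as a substitute. Egger et al. [4] adapt the computation load as well. They note that the test is sensitive to the step size and use a different one. We know of no earlier guarantee, positive or negative, for the counter of [1]. Nearly orthogonal worker updates were observed empirically in [5].

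*2) Single-node SGD:* Pflug's test [6] adds up the inner products themselves, whose stationary mean is negative [7], [8]. Pesme et al. [8] computed this mean for smooth strongly convex losses. They also showed that, for a fixed quadratic problem with symmetric noise and small $\eta$, the test fires too early. Other diagnostics appear in [9], [10].

Counting signs goes back to Kesten [11], [12]. Plakhov and Cruz [13] showed in one dimension that a sign rule is governed by the probability that two noise terms have the same sign. We use this principle, together with the mean expansion of [8]. Our contribution is the full limit law of the inner product when $n$, $d$ and $1/\eta$ grow together, and its consequences for the adaptive algorithm.

### B. Our contributions

We prove a sharp step size threshold separating $K=n$ from a permanent stall at $K=O(\sqrt n)$ (Theorem 1). For nearly orthogonal workers, we find the threshold and the stalling point exactly (Theorems 1 and 2). For Gaussian linear regression, the stall occurs when $d\ge25n$ and is absent when $d\le1.5n$, in the regime of Section V. We then correct the test using the overlap of consecutive responder sets, and prove that it reaches $k=n$ without switching prematurely (Theorem 3).

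## II. Preliminaries

Response times are iid across workers and iterations, with ties broken at random. Thus $R_j$ is a uniform random set of the chosen size.

The algorithm of [1], with increment one, starts at $k=1$. We call a period with constant $k$ a *stage*. Each iteration after the first adds a *vote* to the counter: $+1$ if the two latest gradient estimates have negative inner product, and $-1$ otherwise. A stage with $k<n$ ends once the counter exceeds $\mathsf{thresh}\ge0$ and the stage has lasted more than $\mathsf{burnin}$ iterations. Then $k$ increases by one and the counter is reset.

Table I lists the notation. In it, $R,R'$ are independent uniform $k$-sets with $k<n$.

| Variable | Description |
|---|---|
| $v_i=\nabla F_i(w^\star)$, $\ \xi_R=\nabla F_R(w^\star)$ | gradients at the optimum |
| $\Sigma=\frac1n\sum_iv_iv_i^\top$, $\ \sigma^2=\operatorname{tr}\Sigma>0$ | their covariance and variance |
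| $\nu_k=\sigma^2\frac{n-k}{k(n-1)}$ | the value of $\mathbb E\lVert\xi_R\rVert^2$ |
| $H=\nabla^2F(w^\star)$, $\ h=\operatorname{tr}(H\Sigma)/\sigma^2$ | Hessian, and mean curvature along the noise |
| $\rho=\frac{n\lvert R\cap R'\rvert-k^2}{k(n-k)}$ | correlation of the two responder sets |
| $Q=\sqrt n\,\langle\xi_R,\xi_{R'}\rangle/\nu_k$ | normalized noise product |
| $y(w)=\lVert\nabla F(w)\rVert^2/(\eta h\nu_k)$ | normalized squared gradient |

*Table I: Notation.*

We consider a sequence of problems with $n\to\infty$ and
$$\eta\to0,\qquad\beta_n:=\eta h\sqrt n\to\beta\in[0,\infty].$$
The constants $c,L>0$ and $M,\tau\ge0$ below are fixed. Matrix norms are operator norms unless marked otherwise, and $Z$ is an independent standard normal variable.

**C1 (regularity).** Each $F_i$ is $C^2$. For all $w$, we have $\|\nabla^2F_i(w)\|\le L$, $\nabla^2F(w)\succeq cI$, and $\|\nabla^2F(w)-H\|\le M\|w-w^\star\|/\sigma$.

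**C2 (similar workers).** There is $\delta_n\to0$ such that, for all $w$ and all unit vectors $z,z'$,
$$\tfrac1n\textstyle\sum_i\big(z^\top(\nabla^2F_i(w)-\nabla^2F(w))z'\big)^2\le\delta_n^2.$$
Also, $\frac1n\sum_i|v_i^\top Bv_i-\operatorname{tr}(B\Sigma)|=o(\sigma^2)$ for $B\in\{I,H\}$.

**C3 (high dimension).** We have $\|\Sigma\|=o(\sigma^2/\sqrt n)$. For every smooth compactly supported $\varphi$,
$$\max_{k<n}\big|\mathbb E\varphi(\sqrt n\rho,\,Q-\sqrt n\rho)-\mathbb E\varphi(\sqrt n\rho,\,\tau Z)\big|\to0.$$

Condition C3 says that the noise product is the overlap term plus an independent Gaussian error. Section V shows that it holds with $\tau=0$ for nearly orthogonal workers, and with $\tau^2=\lim n/d$ for Gaussian regression.

We assume C1–C3 in all lemmas and theorems. Limits are taken along arbitrary sequences of $k<n$ and of starting points, so they are uniform in both. We write $o_P(1)$ for a term tending to zero in probability, and $O_P(1)$ for a term bounded in probability.

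## III. Theoretical Analysis

The proofs are in Section VI. We first describe a single vote.

**Lemma 1 (One inner product).** *Fix $w$, and let $g=\nabla F_R(w)$ and $g'=\nabla F_{R'}(w-\eta g)$. With $\Lambda=\|\nabla F(w)\|^2+(\eta+n^{-1/2})\nu_k$,*
$$\langle g,g'\rangle=\langle\xi_R,\xi_{R'}\rangle+\|\nabla F(w)\|^2-\eta h\nu_k+o_P(\Lambda),\qquad \rho\|g\|\|g'\|=\rho\nu_k+o_P(\Lambda).$$

When $\beta>0$, the first formula reads
$$\frac{\langle g,g'\rangle}{\eta h\nu_k}=\frac Q{\beta_n}+y-1+(1+y)\,o_P(1),\qquad y=y(w). \tag{2}$$
The next lemma shows that $y$ settles at $1/2$.

**Lemma 2 (Stationary level).** *Fix $t,\epsilon>0$ and let $N=\lceil t/\eta\rceil$. Run (1) with set sizes $k_j$ determined by the past, such that $\nu_{k_j}/\nu_k\to1$ uniformly. Put $y_j=y(w_j)$. With probability tending to one,*
$$y_N\ge\tfrac12(1-e^{-2ct})-\epsilon .$$
*If $y_0$ is bounded, then also $y_N\le\frac12+(L/c)^2e^{-2ct}y_0+\epsilon$ with probability tending to one.*

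So a stationary vote is $+1$ essentially when $Q<\beta/2$. For $0<x<\infty$, let
$$W_x=(\Pi_{x^2}-x^2)/x,$$
where $\Pi_\lambda$ is Poisson with mean $\lambda$. Let $W_0=0$, and let $W_\infty$ be standard normal. If $\min(k,n-k)/\sqrt n\to x$, then C3 and Fact 3 of the Appendix show that $Q$ converges in law to $W_x+\tau Z$. Define
$$p_\beta(x)=\Pr(W_x+\tau Z<\beta/2),\qquad \bar p_\beta(x)=\Pr(W_x+\tau Z\le\beta/2),$$
$$\beta_c(\tau)=\inf\{\beta>0:\ p_\beta(x)>\tfrac12\text{ for all }0<x<\infty\}.$$

**Theorem 1 (Final number of workers).** *Let $T=\max(\mathsf{thresh},\mathsf{burnin})$. The algorithm of [1] satisfies the following, from any starting point.*

1. *If $\beta>\beta_c(\tau)$, then for all large $n$, $K=n$ almost surely, whatever $\mathsf{thresh}$ and $\mathsf{burnin}$ are.*
2. *If $\beta<\beta_c(\tau)$ and $T\to\infty$, however slowly, then $\Pr(K\le x_1\sqrt n)\to1$ for some constant $x_1$. If also $\beta>0$, then $\Pr(K\ge x_0\sqrt n)\to1$ for some $x_0>0$.*
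3. *If $\tau=0$, $0<\beta<\beta_c(0)$ and $T\to\infty$, then $K/\sqrt n\to\sqrt{\ln2}$ in probability.*
4. *For all large $n$, almost surely on $\{K<n\}$, we have $F(w_j)-F(w^\star)\ge\eta h\nu_K/(6L)$ for at least half of the iterations in the long run.*

When $K=n$, the algorithm becomes gradient descent and converges linearly. The two sides of the threshold therefore differ in whether the error tends to zero at all. A larger $\mathsf{thresh}$ or $\mathsf{burnin}$ does not prevent the stall.

**Theorem 2 (The threshold).**

1. $\beta_c(0)=2(1-\ln2)/\sqrt{\ln2}=0.7371\ldots$
2. *$\beta_c(\tau)>0$ for $\tau\le1/5$.*
3. *$\beta_c(\tau)=0$ for $\tau^2\ge2/3$.*

**Example 1.** Take $\tau=0$, $h=1$ and $n=10^4$. The asymptotic formulas place the threshold at $\eta\approx0.0074$. With $\eta=0.01$ they predict that all $10^4$ workers are eventually used. With $\eta=0.005$ they predict a permanent stop near $k=83$.

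Our proof also shows that, for every $\beta>0$, stages with $\min(k,n-k)/\sqrt n\to\infty$ end almost surely. Increments proportional to $n$, such as the increment $n/5$ in the regression experiment of [1], thus jump over the stalling region.

## IV. Overlap-Corrected Adaptive Fastest-$k$ SGD Algorithm

The master knows who responded, so it can subtract the overlap term. For sets of sizes $k,k'<n$, define
$$\rho(R,R')=\frac{n|R\cap R'|-kk'}{\sqrt{k(n-k)k'(n-k')}}.$$
The corrected test compares the cosine of consecutive estimates with $\rho$ rather than with zero.

**Algorithm 1: Overlap-corrected adaptive fastest-$k$ SGD**

```
input: w_0, η, thresh, burnin
k ← 1;  counter ← 0;  age ← 0
for j = 0, 1, 2, ...
    send w_j; record the fastest k workers R_j and their mean gradient g_j
    w_{j+1} ← w_j − η g_j;  age ← age + 1
    if j ≥ 1 and k < n
        if <g_{j−1}, g_j> < ρ(R_{j−1}, R_j) ‖g_{j−1}‖ ‖g_j‖
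            counter ← counter + 1
        else
            counter ← counter − 1
        if counter > thresh and age > burnin
            k ← k + 1;  counter ← 0;  age ← 0
```

**Theorem 3 (Guarantees for the corrected test).** *Let $\beta\in(0,\infty]$ and $\epsilon\in(0,1)$, with any $\tau$.*

1. *For all large $n$, Algorithm 1 reaches $k=n$ almost surely.*
2. *There is $\gamma>0$ such that, for all large $n$ and all $k<n$, the vote on two $k$-worker estimates starting from $w$ has mean at least $\gamma$ if $y(w)\le1-\epsilon$, and at most $-\gamma$ if $y(w)\ge1+\epsilon$. If $\tau=0$ or $\beta=\infty$, any $\gamma<1$ works.*
3. *If $\mathsf{thresh}/\ln n\to\infty$, then with probability tending to one, every stage $k<n$ contains an iterate with $y\le1+\epsilon$.*

The drift thus changes sign at twice the stationary level. For comparison, the policy of [1, Theorem 1] switches when its error bound is $1+\frac{\mu_k}{(k+1)(\mu_{k+1}-\mu_k)}$ times its floor, where $\mu_k$ is the mean $k$-th response time. For exponential response times and $1\ll k\ll n$, that multiple also tends to $2$.

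## V. Applications

### A. Nearly orthogonal workers

The effective rank $\sigma^4/\operatorname{tr}(\Sigma^2)$ is at most $n-1$. It is close to this maximum when the $v_i$ nearly form a regular simplex.

**Proposition 1.** *If $\sigma^4/\operatorname{tr}(\Sigma^2)=(1-o(1))n$, then C3 holds with $\tau=0$.*

### B. Linear regression on synthetic data

Let worker $i$ hold $s$ samples, with $F_i(w)=\frac1{2s}\|X_i(w-\bar w)-\varepsilon_i\|^2$. Here $\bar w$ is arbitrary, and $X_i\in\mathbb R^{s\times d}$ and $\varepsilon_i\in\mathbb R^s$ have independent standard normal entries.

**Proposition 2.** *If $s\ge d$ and $n/d\to\tau^2<\infty$, then C1–C3 hold in probability over the data, and $h\to1$.*

This means that every subsequence has a further subsequence along which the conditions hold almost surely. The conclusions of Theorems 1 and 3 therefore hold with probability tending to one over the data. For step sizes $\eta=\beta/\sqrt n$, Theorem 2 gives:

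- a threshold of $0.737\ldots$ if $d/n\to\infty$;
- a positive threshold if $\lim d/n\ge25$;
- no stall for any $\beta>0$ if $0<\lim d/n\le1.5$.

## VI. Proofs

Replacing $F_i(w)$ by $\sigma^{-2}F_i(w^\star+\sigma w)$ changes neither the conditions nor the votes. In Sections VI-A to VI-F we therefore take $w^\star=0$ and $\sigma=1$. Then $\nu_k\le1$, $c\le h\le L$, and $c\|w\|\le\|\nabla F(w)\|\le L\|w\|$.

Let $\mathcal F_j$ be generated by the response orders in iterations before $j$. Both $w_j$ and $k_j$ are $\mathcal F_j$-measurable. The vote $\omega_j$ on the pair $(g_j,g_{j+1})$ is $\mathcal F_{j+2}$-measurable. Facts 1–4 are proved in the Appendix.

### A. Proof of Lemma 1

Put $f=\nabla F(w)$ and $\theta=\eta+n^{-1/2}$, so that $\|w\|^2=O(\Lambda)$ and $\nu_k\le\Lambda/\theta$. Write $\nabla F_R(w)=f+\xi+\zeta$, where $\xi=\xi_R$ and
$$\zeta=\int_0^1(\nabla^2F_R-\nabla^2F)(tw)\,w\,dt.$$
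Use primes for $R'$. By Fact 1 and C2, both $\xi$ and $\zeta$ have mean zero, and for fixed $z$,
$$\mathbb E\langle z,\xi\rangle^2\le\nu_k\|\Sigma\|\|z\|^2,\quad \mathbb E\|\zeta\|^2\le\nu_kL^2\|w\|^2,\quad \mathbb E\langle z,\zeta\rangle^2\le\delta_n^2\|z\|^2\|w\|^2. \tag{3}$$
Since $\|\Sigma\|=o(\theta)$ and $R,R'$ are independent,
$$\mathbb E\langle f,\xi\rangle^2+\mathbb E\langle\zeta',\xi\rangle^2\le\nu_k\|\Sigma\|(\|f\|^2+L^2\|w\|^2)=o(\Lambda^2),$$
$$\mathbb E\langle f,\zeta\rangle^2+\mathbb E\langle\zeta',\zeta\rangle^2\le\delta_n^2\|w\|^2(\|f\|^2+L^2\|w\|^2)=o(\Lambda^2).$$
The same bounds hold with $R$ and $R'$ exchanged. Hence
$$\langle g,\nabla F_{R'}(w)\rangle=\|f\|^2+\langle\xi,\xi'\rangle+o_P(\Lambda).$$

It remains to subtract
$$\langle g,\nabla F_{R'}(w)-g'\rangle=\eta\int_0^1g^\top\nabla^2F_{R'}(w-t\eta g)\,g\,dt.$$
We make three replacements in this integral.

1. Replace the two outer factors $g$ by $\xi$. As $\|g-\xi\|\le L\|w\|$, the error is $O_P(\eta\sqrt{\nu_k}\|w\|+\eta\|w\|^2)=O_P(\sqrt\eta\,\Lambda)$.
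2. Replace $\nabla^2F_{R'}$ by $\nabla^2F$. Conditioning on $R$ and using Fact 1 and C2, the error is $O_P(\eta\delta_n\nu_k)=o_P(\Lambda)$.
3. Replace $\nabla^2F(w-t\eta g)$ by $H$. The error is at most $\eta M(\|w\|+\eta\|g\|)\|\xi\|^2=O_P(\sqrt\eta\,\Lambda)$.

What is left is $\eta\,\xi^\top H\xi$, which equals $\eta h\nu_k+o_P(\Lambda)$ by Fact 2. This proves the first formula.

For the second, both $\|g-\xi\|$ and $\|g'-\xi'\|$ are $O_P(\|w\|+\eta\sqrt{\nu_k})$. Fact 2 gives
$$\|g\|\|g'\|=\nu_k+o_P(\nu_k)+O_P(\sqrt{\nu_k}\|w\|+\|w\|^2).$$
Multiply by $\rho$, which is $O_P(\theta)$ by Fact 3. ∎

### B. Proof of Lemma 2

Put $u=\eta h\nu_k$ and $\xi_j=\xi_{R_j}$. Passing to subsequences, we may assume that $y_0$ tends to infinity or is bounded.

Suppose $y_0\to\infty$. Doob's inequality gives $m:=\max_{j\le N}\eta\|\sum_{i<j}\xi_i\|=O_P(\sqrt u)$. The sequence $z_j=w_j+\eta\sum_{i<j}\xi_i$ satisfies $\|z_{j+1}-z_j\|\le\eta L(\|z_j\|+m)$. Hence
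$$\|w_N\|\ge(1-\eta L)^N\|w_0\|-2m,$$
and $y_N\to\infty$ in probability.

Now suppose $y_0$ is bounded. We have $\mathbb E[\|g_j\|^2\mid\mathcal F_j]\le2\nu_{k_j}+2L^2\|w_j\|^2$. Once $2\eta L^2\le c$, strong convexity gives
$$\mathbb E[\|w_{j+1}\|^2\mid\mathcal F_j]\le(1-\eta c)\|w_j\|^2+2\eta^2\nu_{k_j}. \tag{4}$$
Thus $\mathbb E\|w_j\|^2=O(u)$ uniformly in $j$. With $\Gamma=I-\eta H$, write
$$w_{j+1}=\Gamma w_j-\eta\xi_j-\eta\zeta_j-\eta r_j,\qquad r_j=\nabla F(w_j)-Hw_j,\qquad\|r_j\|\le M\|w_j\|^2.$$
The $\zeta_j$ are martingale differences. By (3), their contribution to $w_N$ has second moment $O(N\eta^2u)=o(u)$. The contribution of the $r_j$ has expected norm $O(u)=o(\sqrt u)$. Therefore
$$\nabla F(w_N)=S_N+o_P(\sqrt u),\qquad S_l=H\Gamma^Nw_0+\sum_{j<l}\Delta_j,\qquad \Delta_j=-\eta H\Gamma^{N-1-j}\xi_j.$$

Expand
$$\|S_N\|^2=\|S_0\|^2+2\sum_j\langle S_j,\Delta_j\rangle+\sum_j\|\Delta_j\|^2.$$
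The first term lies between $0$ and $(L/c)^2e^{-2ct}y_0u$. The second is a martingale with variance $O(Nu\eta^2\nu_k\|\Sigma\|)=o(u^2)$.

For the third, let $U_j=\|\Delta_j\|^2/(\eta^2\nu_k)\le L^2\|\xi_j\|^2/\nu_k$. Fact 2 gives $\mathbb E(U_j-2L^2)_+=o(1)$ uniformly. Truncating at $2L^2$ and applying Chebyshev's inequality yields $\sum_j(U_j-\mathbb E[U_j\mid\mathcal F_j])=o_P(N)$. Up to $o_P(u)$, the third term therefore equals
$$\eta^2\nu_k\sum_{j<N}\operatorname{tr}(H^2\Gamma^{2j}\Sigma)=\eta\nu_k\operatorname{tr}\big(H(2I-\eta H)^{-1}(I-\Gamma^{2N})\Sigma\big).$$
This lies between $u(1-e^{-2ct})/2$ and $u/(2-\eta L)$. ∎

### C. Proof of Theorem 1

**Step 1: stages that end.** Let $\beta>0$, and let $\mathcal I\subseteq[0,\infty]$ be a closed set on which $p_\beta>1/2$. We claim that, for all large $n$, every stage with $\min(k,n-k)/\sqrt n\in\mathcal I$ ends almost surely from any initial state.

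It suffices to consider a subsequence along which this ratio converges to some $x\in\mathcal I$. While the stage lasts, the algorithm coincides with the Markov chain that keeps $k$ fixed, so we study that chain.

Choose $\epsilon\in(0,\frac14)$ and $\gamma>0$ with
$$\Pr\big(W_x+\tau Z<\beta(\tfrac12-2\epsilon)\big)>\tfrac{1+\gamma}2.$$
Put $C_0=2L^2/c^2$ and $Y=4C_0/\gamma$. Choose $t$ with $(L/c)^2e^{-2ct}Y<\epsilon/2$, and let $N=\lceil t/\eta\rceil$.

If $y_j\le Y$, Lemma 2 gives $y_{j+N}\le\frac12+\epsilon$ with conditional probability $1-o(1)$. By (2), we then have $\mathbb E[\omega_{j+N}\mid\mathcal F_j]\ge\gamma$ for large $n$. In every state, therefore,
$$\mathbb E[\omega_{j+N}\mid\mathcal F_j]\ge\gamma-2y_j/Y.$$
Fix such an $n$. By Fact 4, almost surely
$$\limsup_J\frac1J\sum_{j<J}\omega_j\ge\gamma-\frac2Y\liminf_J\frac1J\sum_{j<J}y_j.$$
By (4) and Fatou's lemma, the lower limit on the right has mean at most $C_0$. By Markov's inequality, the event $E$ that the left side is positive has probability at least $1/2$ from every starting point.

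The event $E$ does not depend on any finite number of votes. Hence $\Pr(E\mid\mathcal F_j)\ge1/2$ for all $j$, and Lévy's zero-one law gives $\Pr(E)=1$. On $E$, the counter exceeds $\mathsf{thresh}$ at arbitrarily late times. This proves the claim.

**Step 2: a window that is not crossed.** Suppose $\beta<\infty$, $T\to\infty$, and $\bar p_\beta(x)<1/2$ for some $0<x<\infty$. Put
$$k_-=\lceil x\sqrt n\rceil,\qquad\ell=\lceil\sqrt{n/T}\rceil=o(\sqrt n).$$
We claim that $\Pr(K\ge k_-+\ell)\to0$.

Restart time when $k$ first equals $k_-$, condition on the past, and freeze $k$ if it reaches $k_-+\ell$. Then $k_j/\sqrt n\to x$ and $\nu_{k_j}/\nu_{k_-}\to1$ uniformly. Let $\omega'_j$ be the vote that would result if iteration $j+1$ used its fastest $k_j$ workers. It equals $\omega_j$ unless $k_{j+1}\ne k_j$.

There are $\gamma>0$ and $N=O(\sqrt n)$ such that, for large $n$ and all $j\ge0$,
$$\mathbb E[\omega'_{j+N}\mid\mathcal F_j]\le-\gamma. \tag{5}$$
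To see this for $\beta>0$, choose a small $\epsilon$ with $\bar p_{\beta(1+6\epsilon)}(x)<1/2$. For a large fixed $t$, Lemma 2 gives $y_{j+N}\ge\frac12-\epsilon$ with conditional probability $1-o(1)$, from every state. If also the $o_P(1)$ term in (2) is at most $\epsilon$ in absolute value, a positive vote requires $Q<\beta_n(\frac12+3\epsilon)$. This gives (5).

For $\beta=0$, take $N=0$. By Lemma 1, for each $\epsilon>0$ a positive vote requires $Q<\epsilon$, outside an event of probability $o(1)$. This again gives (5).

Suppose the $\ell$ stages are completed in $J$ iterations. Each lasts at least $T$ iterations, so $J\ge J_0:=\ell T\ge\sqrt{nT}$. Each ends with a positive counter, so $\sum_{j=-1}^{J-2}\omega_j>0$. It follows that $\sum_{j=0}^{J-1}\omega'_j\ge-2\ell$. By (5), for large $n$,
$$\frac1J\sum_{j<J}\big(\omega'_{j+N}-\mathbb E[\omega'_{j+N}\mid\mathcal F_j]\big)\ge\gamma-\frac{2\ell+2N}J\ge\frac\gamma2.$$
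By Fact 4, the probability that this happens for any $J\ge J_0$ is $O(\sqrt{(N+2)/J_0})=O(T^{-1/4})$. This proves the claim.

**Step 3: the four assertions.** If $\beta>\beta_c(\tau)$, then $p_\beta>1/2$ on $(0,\infty)$ by monotonicity in $\beta$. The same holds at $0$ and $\infty$ by symmetry of the limit laws. Step 1 with $\mathcal I=[0,\infty]$ proves part 1.

Let $\beta<\beta_c(\tau)$. If $\tau>0$, pick $\beta'\in(\beta,\beta_c(\tau))$ and $x$ with $p_{\beta'}(x)\le1/2$. The limit law has a positive density, so $\bar p_\beta(x)<1/2$. If $\tau=0$, Section VI-D shows that $\bar p_\beta(x)<1/2$ for every $x$ slightly above $\sqrt{\ln2}$. Step 2 gives the upper bounds in parts 2 and 3.

For the lower bounds, use $p_\beta(x)\ge e^{-x^2}\Pr(\tau Z<\beta/2)$. When $\beta>0$, this exceeds $1/2$ on some interval $[0,x_0]$. If $\tau=0$, any $x_0<\sqrt{\ln2}$ works. Now apply Step 1.

For part 4, keep $k$ fixed and take $t$ large. For large $n$, Lemma 2 gives $\Pr(y_{j+N}\ge\frac13\mid\mathcal F_j)\ge\frac12$ from every state. By Fact 4, almost surely $y_j\ge\frac13$ for at least half of the iterations in the long run. Apply this to the chain started at each possible time of the last switch, and use $F-F(w^\star)\ge\|\nabla F\|^2/(2L)$. ∎

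### D. Proof of Theorem 2

Write $\lambda=x^2$.

*Part 1.* Put $b=\beta/2$ and $b_c=(1-\ln2)/\sqrt{\ln2}=0.3685\ldots$. Then $p_\beta(x)=\Pr(\Pi_\lambda<\lambda+b\sqrt\lambda)$.

If $0\le b<b_c$ and $\lambda$ is slightly larger than $\ln2$, then $\lambda+b\sqrt\lambda<1$. Hence $\bar p_\beta(x)=e^{-\lambda}<1/2$.

If $b>b_c$, there are three cases.

- For $\lambda<\ln2$, we have $p_\beta(x)\ge e^{-\lambda}>1/2$.
- For $\ln2\le\lambda\le1$, we have $\lambda+b\sqrt\lambda>1$. So $p_\beta(x)\ge\Pr(\Pi_\lambda\le1)\ge2/e>1/2$.
- For $\lambda\ge1$, we use the Poisson median bound $\Pr(\Pi_\mu\le\mu+\frac13)\ge\frac12$, valid for all $\mu>0$ [14]. With $\mu=\lambda+0.01$, strict monotonicity in the mean gives $\Pr(\Pi_\lambda\le\lambda+0.01+\frac13)>\frac12$. Finally, $0.01+\frac13<b\sqrt\lambda$.

*Part 2.* Take $\lambda=0.8$ and $0<\tau\le1/5$, so that $\tau\sqrt\lambda<0.179$. With $\Phi$ the normal distribution function,
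$$1-\bar p_0(x)\ge\Pr(\Pi_\lambda=1)\Phi(1.1)+\Pr(\Pi_\lambda\ge2)\Phi(6)\ge0.3594\cdot0.8643+0.1912\cdot0.9999>0.501.$$
Thus $\bar p_\beta(x)<1/2$ for small $\beta>0$. The case $\tau=0$ follows from part 1.

*Part 3.* Since the density is positive, it suffices to prove $p_0(x)\ge1/2$. The variable $x(W_x+\tau Z)$ has characteristic function $e^{-\lambda a-i\lambda b}$, where
$$a(t)=1-\cos t+\tau^2t^2/2,\qquad b(t)=t-\sin t.$$
We use the inequality $\sin z\ge z-z^2/\pi$ for $z\ge0$. It follows from Taylor's bound on $[0,\pi/2]$, by symmetry on $[\pi/2,\pi]$, and from $\sin z\ge\pi-z$ beyond $\pi$. Fourier inversion gives
$$p_0(x)-\frac12=\frac1\pi\int_0^\infty e^{-\lambda a}\sin(\lambda b)\frac{dt}t\ge\frac\lambda\pi\int_0^\infty e^{-\lambda a}\Big(b-\frac{\lambda b^2}\pi\Big)\frac{dt}t. \tag{6}$$

The same inequality gives $b\le t^2/\pi$. Since $\sin t\ge-t/\pi$ and $\tau^2\ge2/3>1/\pi+3/\pi^2$, we get
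$$ta'\ge(\tau^2-1/\pi)t^2\ge3b/\pi.$$
Also $tb'\le3b$. Indeed, this is equivalent to $t-\frac{3\sin t}{2+\cos t}\ge0$, and the left side has derivative $\big(\frac{1-\cos t}{2+\cos t}\big)^2$. Integrating by parts,
$$\int_0^\infty e^{-\lambda a}\frac{\lambda b^2}{\pi t}\,dt\le\frac13\int_0^\infty\lambda a'b\,e^{-\lambda a}dt=\frac13\int_0^\infty b'e^{-\lambda a}dt\le\int_0^\infty e^{-\lambda a}\frac bt\,dt.$$
So the right side of (6) is nonnegative. ∎

### E. Proof of Theorem 3

By Lemma 1,
$$\frac{\langle g,g'\rangle-\rho\|g\|\|g'\|}{\eta h\nu_k}=\frac{Q-\sqrt n\rho}{\beta_n}+y-1+(1+y)o_P(1).$$
By C3, the first term converges in law to $\tau Z/\beta$, which is zero if $\beta=\infty$. When $|y-1|\ge\epsilon$, with probability $1-o(1)$ the remaining terms have the sign of $y-1$ and magnitude at least $\epsilon/2$. This proves part 2.

For part 1, repeat Step 1 of Section VI-C with $\tau Z$ in place of $W_x+\tau Z$. The hypothesis of that step now holds for every $x$.

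For part 3, consider the fixed-$k$ chain from the start of a stage. Set $\tilde\omega_j=\omega_j$ if $y_j>1+\epsilon$, and $\tilde\omega_j=-1$ otherwise. By part 2, $\mathbb E[\tilde\omega_j\mid\mathcal F_j]\le-\gamma$, where we may take $\gamma<1$. With $\kappa=(1+\gamma)/(1-\gamma)$, this gives $\mathbb E[\kappa^{\tilde\omega_j}\mid\mathcal F_j]\le1$.

Thus $\kappa$ raised to the partial sums over even $j$ is a supermartingale, and likewise over odd $j$. If the stage ends with all its iterates satisfying $y_j>1+\epsilon$, one of these two sums exceeds $(\mathsf{thresh}-1)/2$. By the maximal inequality, this has probability at most $2\kappa^{-(\mathsf{thresh}-1)/2}=o(1/n)$. Sum over the stages. ∎

### F. Proof of Proposition 1

Let $V$ have columns $v_i$, let $G=V^\top V$, and let $P=I-\mathbf1\mathbf1^\top/n$. Let $a,a'$ be the indicator vectors of $R,R'$, centered and scaled to unit length. Then $\mathbb E\,aa^\top=P/(n-1)$. For every matrix $A$,
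$$\rho=a^\top a',\qquad Q=\frac{n-1}{\sigma^2\sqrt n}\,a^\top Ga',\qquad\mathbb E(a^\top Aa')^2\le\frac{\|A\|_F^2}{(n-1)^2}. \tag{7}$$
With $\sigma=1$, we have $\operatorname{tr}(GP)=\operatorname{tr}G=n$. The hypothesis therefore gives
$$\|G-P\|_F^2=n^2\operatorname{tr}(\Sigma^2)-n-1=o(n).$$
Hence $\|\Sigma\|=\|G\|/n=o(n^{-1/2})$. By (7), $Q-\sqrt n\rho\to0$ in $L^2$, uniformly in $k$. ∎

### G. Proof of Proposition 2

We use standard concentration bounds for Gaussian matrices [16] and the Gaussian Poincaré inequality [17]. Note that $n=O(d)$.

*Hessians.* Let $H_i=X_i^\top X_i/s$. For fixed unit vectors $\alpha,z,z'$ and $t\ge1$, Bernstein's inequality gives
$$\Pr\Big(\Big|\sum_i\alpha_i\,z^\top(H_i-I)z'\Big|>t\Big)\le2e^{-c_1st},$$
with an absolute constant $c_1>0$. Take a union bound over $\frac16$-nets, which involve at most $13^{n+2d}=e^{O(s)}$ triples. With probability tending to one, this trilinear form is bounded by a constant $C$ on all unit vectors. Consequently,
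$$\|H_i-I\|\le C,\qquad\|H-I\|\le C/\sqrt n,\qquad\sum_i(z^\top(H_i-I)z')^2\le C^2.$$
This proves C1 with $M=0$, the first part of C2, and $h\to1$. The remaining conditions are unchanged when all $v_i$ are multiplied by one scalar.

*Gradients.* Stack the $X_i$ into $X$, and let $e$ be the unit vector along the least-squares residual. Then $v_i$ is a common multiple of $X^\top e^{(i)}$, where $e^{(i)}$ keeps only block $i$ of $e$.

Write $X=US$ with $S=(X^\top X)^{1/2}$. By rotation invariance, $(U,e)$ is a uniform orthonormal $(d+1)$-frame independent of $S$. We may thus realize
$$X=X'\Theta,\qquad X'=(I-ee^\top)\tilde X,\qquad\Theta=(X'^\top X')^{-1/2}S,$$
where $\tilde X$ is standard Gaussian and $\tilde X,e,S$ are independent. Since $d/(ns)\to0$, we have $\|\Theta-I\|=o_P(1)$.

Put $q_i=\|e^{(i)}\|$. Chi-square concentration gives $\max_i|\sqrt n\,q_i-1|=o_P(1)$. The matrix $\mathbf Z$ with columns $\tilde X^\top e^{(i)}/q_i$ is a standard Gaussian $d\times n$ matrix. After rescaling,
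$$V=\Theta^\top\frac{\mathbf Z}{\sqrt d}(I-qq^\top)\operatorname{diag}(\sqrt n\,q)=\frac{\mathbf ZP}{\sqrt d}+o_P(1)$$
in operator norm, because $\|\mathbf Z\|=O_P(\sqrt d)$.

It follows that $\max_i|\|v_i\|^2-1|=o_P(1)$ and $\|\Sigma\|=O_P(1/n)$. This proves the rest of C2 and the first part of C3. By (7), it also lets us replace $Q$, uniformly in $k$, by
$$Q_0=\sqrt n\,a^\top\mathbf Z^\top\mathbf Za'/d.$$

*The limit law.* Let $\Psi_k(\mathbf Z)=\mathbb E_{R,R'}\,\varphi(\sqrt n\rho,Q_0-\sqrt n\rho)$. Given $R$ and $R'$, the variable $Q_0-\sqrt n\rho$ is $\sqrt n/d$ times a sum of $d$ iid centered terms. These have variance $1+\rho^2$ and bounded third moments. The Berry–Esseen theorem and Fact 3 give
$$\mathbb E\Psi_k=\mathbb E\varphi(\sqrt n\rho,\tau Z)+o(1)$$
uniformly in $k$.

Next, $\nabla\Psi_k=(\sqrt n/d)\,\mathbf Z(D+D^\top)$, where $D=\mathbb E_{R,R'}[\partial_2\varphi\cdot aa'^\top]$. By (7) and duality, $\|D\|_F\le\|\partial_2\varphi\|_\infty/(n-1)$. The Poincaré inequality gives
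$$\operatorname{Var}\Psi_k\le\mathbb E\|\nabla\Psi_k\|_F^2=O(1/(nd)).$$
Chebyshev's inequality and a union bound over $k$ prove the limit in C3 for each $\varphi$. A diagonal argument over a countable dense family of test functions finishes the proof. ∎

## VII. Conclusion

We determined where the adaptive fastest-$k$ algorithm of [1] ends up on high-dimensional problems. Its counter responds to two things: the progress of the optimization, and the overlap of consecutive responder sets. Below a sharp step size threshold the overlap prevails and the algorithm stalls. Subtracting the known overlap removes the stall and gives a test with a precise switching level.

Our results are asymptotic in $n$, and they assume that each worker uses all of its data in every iteration. They do not cover $\beta=\beta_c(\tau)$. We also leave open where between $\tau=1/5$ and $\tau=\sqrt{2/3}$ the threshold vanishes. Workers with unequal speeds, and workers that subsample their data, are natural directions for future work.

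## Appendix

We collect the standard facts used above, with $\sigma=1$.

**Fact 1.** *If $\sum_iz_i=0$, then $z_R=\frac1k\sum_{i\in R}z_i$ has mean zero and covariance $\nu_k\cdot\frac1n\sum_iz_iz_i^\top$.*

*Proof.* Expand the square, using the inclusion probabilities $\frac kn$ and $\frac{k(k-1)}{n(n-1)}$. ∎

**Fact 2.** *For $B\in\{I,H\}$, $\mathbb E|\xi_R^\top B\xi_R/\nu_k-\operatorname{tr}(B\Sigma)|\to0$ uniformly in $k<n$.*

*Proof.* Complementing $R$ only changes the sign of $\xi_R/\sqrt{\nu_k}$. So we may assume $k\le n/2$, which gives $k^2\nu_k\ge k/2$. Put $b_{il}=v_i^\top Bv_l$. Then $k^2\xi_R^\top B\xi_R=\sum_{i,l\in R}b_{il}$, which has mean $k^2\nu_k\operatorname{tr}(B\Sigma)$. By C2, the diagonal part deviates from its mean by $o(k)$ in $L^1$.

For the off-diagonal part, let $\pi_m\le(k/n)^m$ be the probability that $R$ contains $m$ given workers. Put
$$S_1=\sum_{i\ne l}b_{il},\qquad S_2=\sum_{i\ne l}b_{il}^2,\qquad S_3=\sum_{i,l,l'\text{ distinct}}b_{il}b_{il'}.$$
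The variance of the off-diagonal part is
$$2(\pi_2-\pi_4)S_2+4(\pi_3-\pi_4)S_3+(\pi_4-\pi_2^2)S_1^2.$$
The rows of $(b_{il})$ sum to zero, so $S_3\le\sum_ib_{ii}^2$. Also $\pi_4\le\pi_2^2$. The variance is therefore at most
$$4(k/n)^2\sum_{i,l}b_{il}^2=4k^2\operatorname{tr}(B\Sigma B\Sigma)\le4k^2\|B\|^2\|\Sigma\|=o(k^2).\qquad∎$$

**Fact 3.** *We have $\mathbb E\rho=0$ and $\mathbb E\rho^2=1/(n-1)$. If $\min(k,n-k)/\sqrt n\to x\in[0,\infty]$, then $\sqrt n\rho$ converges in law to $W_x$.*

*Proof.* Complementing both sets preserves $\rho$, so assume $k\le n/2$. The overlap $|R\cap R'|$ is hypergeometric, with mean $k^2/n$ and variance $k^2(n-k)^2/(n^2(n-1))$. It is distributed as a sum of independent Bernoulli variables [15].

If $x=0$, the overlap is zero with probability tending to one, and then $\sqrt n\rho=-k\sqrt n/(n-k)\to0$. If $0<x<\infty$, its mean and variance both tend to $x^2$, which gives the Poisson limit. If $x=\infty$, its variance diverges, which gives the normal limit. ∎

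**Fact 4.** *Let $\omega_j\in[-1,1]$ be $\mathcal F_{j+2}$-measurable, and put $D_j=\omega_{j+N}-\mathbb E[\omega_{j+N}\mid\mathcal F_j]$. There is an absolute constant $C$ such that, for $J_0\ge N+2$,*
$$\mathbb E\sup_{J\ge J_0}\Big|\frac1J\sum_{j<J}D_j\Big|\le C\sqrt{\frac{N+2}{J_0}}.$$
*In particular, these averages tend to zero almost surely.*

*Proof.* Along each residue class modulo $N+2$, the $D_j$ are differences of a martingale $M_m$ with increments bounded by $2$. Doob's inequality on dyadic ranges gives $\mathbb E\sup_{m\ge m_0}|M_m|/m=O(m_0^{-1/2})$. Each class contributes between $m_0=\lfloor J_0/(N+2)\rfloor$ and $2J/(N+2)$ terms to the sum. Adding the bounds over the $N+2$ classes proves the claim. ∎
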